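# Limits of Spatially Varying Total Variation Regularizers for Multi-Class Labeling, and Their Optimal Relaxation Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Lellmann, Becker and Schnörr regularize relaxed labeling problems by a total variation weighted with one matrix, which represents the Euclidean label distances. We let the matrix vary in space and determine all variational limits of the resulting regularizers, for $l\ge3$ labels and image domains of dimension at least two. The limits are the nonnegative, convex, lower semicontinuous regularizers that vanish on constants and satisfy one reflection inequality. For every metric, one such limit equals the weighted perimeter on all hard labelings and has relaxation gap at most $2-2/l$ for nonnegative data. This constant is optimal for the Potts distance, and gap $1$ is attainable precisely for path metrics of trees on the label set. If the weights have contrast at most $\kappa$, the worst-case distortion of the label metric has order $1+\log l/\log 2\kappa$ in each fixed dimension. The results concern expressiveness and do not give an efficient algorithm.

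## 1. Introduction

### 1.1. Overview and Motivation

Multi-class labeling divides a domain $\Omega\subset\mathbb R^n$ into $l$ classes, balancing local costs $s$ against the area of the interfaces. Write label $i$ as the unit vector $e^i$, and let $H:=\mathrm{BV}(\Omega,\{e^1,\dots,e^l\})$ be the set of *hard labelings*. For a metric $d$ on the labels, the problem is

$$\operatorname{opt}(s):=\inf_{u\in H}\ \langle u,s\rangle+P_d(u),\qquad P_d(u):=\sum_{i<j}d(i,j)\,\mathcal H^{n-1}(\Gamma_{ij}),\tag{1}$$

where $\Gamma_{ij}$ is the interface between classes $i$ and $j$. Convex methods pass to the set $\mathcal C$ of measurable maps from $\Omega$ to the unit simplex and compute

$$\operatorname{val}(J,s):=\inf_{u\in\mathcal C}\ \langle u,s\rangle+J(u).\tag{2}$$

We call a convex, lower semicontinuous $J\ge0$ a *relaxation* if $J\le P_d$ on $H$. Its *gap* is the least $\gamma$ such that $\operatorname{opt}(s)\le\gamma\operatorname{val}(J,s)$ for all $s\ge0$.

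Lellmann, Becker and Schnörr [14] take $J(u)=\int_\Omega\|D(Au)\|_F$ with a fixed matrix $A$. This represents Euclidean metrics exactly, and the dual constraint set is a product of balls. They close by asking which other regularizers are possible, and mention higher-order, nonlocal and spatially varying ones. We study the last kind,

$$\mathrm{TV}_A(u):=\int_\Omega\|A(x)\,Du\|_F ,\tag{3}$$

which has the same dual constraint set. We determine which regularizers (3) can approximate and how small a gap they can have.

### 1.2. Related Work

The local envelope of [5, 16] represents every metric and is the tightest relaxation of the form $\int\Psi(Du)$. Lellmann, Lenzen and Schnörr [15] bound its gap by $2\max d/\min_{i\ne j}d$. On graphs, the corresponding linear program has gap $O(\log l)$ [13, 10], and this order is sharp [12]. The full convex envelope of $P_d$ has gap $1$, and Lavenant [17] analyzes how such envelopes differ from their local counterparts. We show that the full envelope is a limit of (3) only for tree metrics.

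The closest closure theorems we know are those of Camar-Eddine and Seppecher for quadratic diffusion and elasticity energies in three dimensions [3, 4]. We borrow their strategy of reducing to finite systems and realizing these by thin structures of high contrast. Our setting includes the plane, and the simplex constraint changes the answer: limits need not retain the homogeneity or the evenness of (3).

Průša and Werner [21] encode arbitrary linear programs in relaxed labeling problems, using the data term as part of the encoding. Here the data term remains free, so the regularizer must do all the work. Our guard vertices adapt the indicator problem of constraint satisfaction [11], and our reflection inequality is an analogue of a weighted polymorphism [6]. Our crossing gadget is the affine version of the three-gate crossover for Boolean circuits [19].

For constant $A$, the worst-case distortion of a metric is $\Theta(\log l)$ [2, 18]. Our result for bounded contrast combines a reduction to normed spaces with the embedding method of Bourgain and Matoušek [2, 18] and a theorem of Naor [20].

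### 1.3. Contribution

For $l\ge3$ and $n\ge2$ we prove the following.

- We characterize the limits of (3) by convexity, lower semicontinuity, vanishing on constants, and one further inequality (Prop. 1).
- We identify the largest relaxation among these limits (Prop. 2). Its gap is at most $2-2/l$ for every metric (Prop. 6). The constant cannot be lowered for the Potts distance (Prop. 7), and the gap is $1$ exactly for trees on the label set (Prop. 8).
- We determine the worst-case distortion for weights of bounded contrast, up to factors depending only on $n$ (Prop. 3).

Unlike the bounds in [15, 13, 10], the bound $2-2/l$ stays below $2$ for all metrics and all $l$. The price is that it holds in the limit, for weights of unbounded contrast and very large combinatorial complexity.

### 1.4. Notation

Throughout, $l\ge3$, and $\Omega\subset\mathbb R^n$ with $n\ge2$ is a bounded connected Lipschitz domain. We write $e:=(1,\dots,1)^\top$, $\Delta:=\{y\in\mathbb R^l: y\ge0,\ e^\top y=1\}$, $b:=e/l$ and $V:=e^\perp$. Data terms lie in $L^1(\Omega,\mathbb R^l)$, and $\langle u,s\rangle:=\int_\Omega u^\top s\,dx$. For standard facts on BV see [1].

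A *weight field* is a smooth map $A$ from $\overline\Omega$ to matrices with $l$ columns, such that each $A(x)$ is injective on $V$. We set $\mathrm{TV}_A=\infty$ outside BV.

Functionals $J_h$ on $\mathcal C$ *converge* to $J$, in the sense of Mosco, if both of the following hold:

- $J(u)\le\liminf J_h(u_h)$ whenever $u_h\to u$ weakly* in $L^\infty$;
- every $u\in\mathcal C$ has a *recovery sequence* $u_h\in\mathcal C$, with $u_h\to u$ in $L^1$ and $\limsup J_h(u_h)\le J(u)$.

## 2. Limit Functionals for Metric Labeling

Define the *reflection*

$$Ry:=\frac{e-y}{l-1}.$$

It maps $\Delta$ into itself and sends $e^i$ to the uniform distribution on the other labels. Consider four requirements on $J:\mathcal C\to[0,\infty]$.

**(P1)** $J$ is convex and lower semicontinuous in $L^1$.

**(P2)** $J$ vanishes on constants.

**(P3)** $J(e^i\chi_S+e^j\chi_{S^c})=d(i,j)\operatorname{Per}(S)$ for all $i,j$ and all $S$ of finite perimeter.

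**(P4)** $J(Ru)\le J(u)/(l-1)$ for all $u\in\mathcal C$.

The first three are those of [14], with semicontinuity added. We omit positive homogeneity, which restricts nothing on $\mathcal C$ because no two distinct elements of $\mathcal C$ are proportional.

**Proposition 1** *Let $J$ satisfy (P1). The following are equivalent.*

1. *$J$ satisfies (P2) and (P4).*
2. *There are weight fields $A_h$ such that $\mathrm{TV}_{A_h}$ converges to $J$.*
3. *There are weight fields $A_h$ such that $\operatorname{val}(\mathrm{TV}_{A_h},s)\to\operatorname{val}(J,s)$ for every $s$.*

**Proof** See the Appendix, which uses the construction of Section 3. □

### 2.1. Scope of the Characterization

Every seminorm that vanishes on constants satisfies (P4) with equality. Hence nonlocal and higher-order total variations are limits of (3). So is the Dirichlet energy, although each $\mathrm{TV}_A$ has linear growth.

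The implication from 1 to 2 fails if $l=2$ or $n=1$. Let $J(u):=|\mu_1-2\mu_2+\mu_3|$, where $\mu_k$ is the mean of $u_1$ over the $k$-th of three disjoint balls, ordered from left to right if $n=1$. Take $u$ with $u_1=0,\frac12,1$ on these balls, and suppose it has a recovery sequence. For $l=2$, truncate the first component of that sequence at $\frac12$. For $n=1$, continue it as a constant to the right of a point of the middle ball at which a subsequence converges. Neither operation increases $\mathrm{TV}_{A_h}$, yet $J$ of the limit rises from $0$ to $\frac12$.

### 2.2. Exact Representation of Arbitrary Metrics

Let $J_d$ be the pointwise supremum of all convex, lower semicontinuous $F:\mathcal C\to(-\infty,\infty]$ such that

$$F(u)\le P_d(u)\quad\text{and}\quad F(Ru)\le\frac{P_d(u)}{l-1}\qquad\text{for all }u\in H.\tag{4}$$

**Proposition 2** *For every metric $d$, the functional $J_d$ satisfies (P1)–(P4) and equals $P_d$ on $H$. It is the largest relaxation that is a limit of (3), and*

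$$\operatorname{val}(J_d,s)=\min\Big\{\operatorname{opt}(s),\ \inf_{u\in H}\frac{\langle e-u,s\rangle+P_d(u)}{l-1}\Big\}.\tag{5}$$

**Proof** As a supremum, $J_d$ is convex and lower semicontinuous and satisfies (4). The local envelope is a lower semicontinuous seminorm that vanishes on constants and equals $P_d$ on $H$ (see [16] and [15, (6), (9)–(11)]). It therefore satisfies (4). Thus $J_d\ge0$ and $J_d=P_d$ on $H$. This gives (P3), and (P2) follows by convexity.

A computation gives $R^2u=(l-1)^{-2}u+(1-(l-1)^{-2})b$, so $J_d(R^2u)\le J_d(u)/(l-1)^2$. Hence $F:=(l-1)J_d\circ R$ satisfies (4), and $F\le J_d$, which is (P4). By Prop. 1, $J_d$ is a limit of (3). Any relaxation that is such a limit satisfies (P4), hence (4), and lies below $J_d$.

Let $v$ be the right side of (5). By (4), $\operatorname{val}(J_d,s)\le v$. The affine function $v-\langle\cdot,s\rangle$ satisfies (4), so it lies below $J_d$. This gives the reverse inequality. □

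The identity $J_d=P_d$ concerns the limit. Recovery sequences take fractional values on sets of small measure, and $\mathrm{TV}_{A_h}(u)$ need not converge to $P_d(u)$ for a fixed $u\in H$.

### 2.3. Approximation with Bounded Contrast

A sequence of weight fields has *contrast at most $\kappa$* if there is a Euclidean norm $|\cdot|_0$ on $V$ with

$$|z|_0\le\|A_h(x)z\|\le\kappa|z|_0\qquad\text{for all }h,\ x\text{ and }z\in V.$$

Let $D(d,\kappa)$ be the infimum of all $D$ for which the limit $J$ of $\mathrm{TV}_{A_h}$ along some such sequence satisfies

$$d(i,j)\operatorname{Per}(S)\le J(e^i\chi_S+e^j\chi_{S^c})\le D\,d(i,j)\operatorname{Per}(S)\tag{6}$$

for all $i,j$ and all $S$ of finite perimeter. The case $\kappa=1$ is that of a constant Euclidean distance, as in [14].

**Proposition 3** *There are absolute constants $c,C>0$ such that, for all $\kappa\ge1$,*

$$c\Big(1+\frac{\log l}{\log2\kappa}\Big)\le\sup_d D(d,\kappa)\le C\sqrt n\,\Big(1+\frac{\log l}{\log2\kappa}\Big),$$

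*where $d$ ranges over all metrics on $l$ labels.*

**Proof** See the Appendix. □

## 3. Discrete Networks and Their Realization

A *network* is a finite loopless multigraph in which each edge $vw$ carries a matrix $B_{vw}$ with $l$ columns and is either *rigid* or *soft*. A *state* assigns a value $y_v\in b+V$ to every vertex, subject to $B_{vw}(y_v-y_w)=0$ on rigid edges. Its *cost* is the sum of $\|B_{vw}(y_v-y_w)\|$ over the soft edges. A state is *feasible* if all its values lie in $\Delta$.

A rigid edge can confine $y_v-y_w$ to any chosen subspace of $V$. We call it a *wire* if that subspace is $\{0\}$.

### 3.1. Planar Networks

**Proposition 4** *Let $Y^1,\dots,Y^K\in\Delta^N$, $t_1,\dots,t_K\ge0$ and $0<\delta<1$. There is a planar network with $N$ distinct terminal vertices that has the following properties.*

1. *For each $a$, some feasible state of cost at most $t_a$ has the terminal values $(1-\delta)Y^a_k+\delta b$, $k=1,\dots,N$.*
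2. *For each feasible state there are $\alpha_a,\beta_a\ge0$ and $c'\in\mathbb R^l_{\ge0}$ with $\sum_a(\alpha_a+\beta_a)+e^\top c'=1$, such that the value at terminal $k$ and the cost are, respectively,*

$$\sum_a(\alpha_aY^a_k+\beta_aRY^a_k)+c'\qquad\text{and}\qquad\sum_a\Big(\alpha_a+\frac{\beta_a}{l-1}\Big)t_a .$$

**Proof** We use the same letter for a vertex and its value.

*Step 1: affine combinations.* Fix $\mu\in\mathbb R$ and a basis $f^1,\dots,f^{l-1}$ of $V$, indexed cyclically. Since $l\ge3$, the vectors $f^i$ and $f^{i+1}$ are independent. Take vertices $x=z_0,z_1,\dots,z_{l-1}=y$, vertices $p_1,\dots,p_{l-1}$, and a vertex $z$. For each $i$, use rigid edges to impose

$$z_i-z_{i-1}\in\mathbb Rf^i,\qquad p_i-z_{i-1}\in\mathbb R(\mu f^i+f^{i+1}),$$
$$z_i-p_i\in\mathbb R\big((1-\mu)f^i-f^{i+1}\big),\qquad z-p_i\in\operatorname{span}\{f^j:j\ne i\}.$$

If $y-x=\sum_i\xi_if^i$, these conditions have the unique solution

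$$z_i=z_{i-1}+\xi_if^i,\qquad p_i=z_{i-1}+\xi_i(\mu f^i+f^{i+1}),\qquad z=x+\mu(y-x).$$

Place $z_i$ at $(i,0)$, $p_i$ at $(i-\frac12,1)$ and $z$ at $(\frac{l-1}2,2)$. This drawing has no crossings and has $x,y,z$ on its outer face. The gadget can therefore be drawn inside any triangle with corners $x,y,z$.

*Step 2: crossings.* Take a square with corners $x,y,x',y'$ in cyclic order and center $z$. Put gadgets from Step 1 into the triangles $xyz$, $yx'z$ and $y'xz$, imposing

$$z=\tfrac12(x+y),\qquad x'=2z-y,\qquad y'=2z-x.$$

On the corners, this planar gadget imposes exactly $x'=x$ and $y'=y$. It can replace two crossing wires.

*Step 3: the core.* Besides $k=1,\dots,N$, introduce one *guard* index $\sigma$ for each map $\sigma:\{1,\dots,K\}\to\{1,\dots,l\}$, and set $Y^a_\sigma:=e^{\sigma(a)}$. From now on $k$ runs over terminals and guards. Fix a nonzero linear form $\phi$ on $V$. Starting from free vertices $c,q_1,\dots,q_K$, we build vertices

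$$x_k=c+\sum_a\phi(q_a-c)\,(Y^a_k-b).\tag{7}$$

Step 1 provides scalar multiples and sums of differences from $c$. For an idempotent $\Pi$ on $V$, the value $z=c+\Pi(q-c)$ is forced by the two rigid edges $z-c\in\operatorname{im}\Pi$ and $z-q\in\ker\Pi$. Idempotents span all linear maps on $V$, since in terms of matrix units they include $E_{ii}$ and $E_{ii}+E_{ij}$ for $i\ne j$. So (7) can be built.

Let $L\ge2$ be an integer, to be fixed below. Join $c$ to each $q_a$ by a soft edge of cost $Lt_a|\phi(q_a-c)|$. Join $c$ to each $x_k$ by a soft edge with the zero matrix.

Draw this graph in the plane with finitely many simple crossings. Subdivide every edge into one uncrossed edge of the original kind followed by wires, so that each crossing involves its own pair of short wires. Replace the crossings by Step 2. We call the resulting planar network the *core*.

The states of the core are freely parametrized by $c,q_1,\dots,q_K$. Each value differs from $c$ by a linear function of the differences $q_a-c$, and this function does not depend on $L$.

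*Step 4: amplification.* For each $k$, the core contains an edge $w_0w_1$ whose ends have the values $c$ and $x_k$. Glue to this edge a strip of triangles $w_{j-1}w_jw_{j+1}$, $1\le j<L$. In each triangle impose $w_j=\frac12(w_{j-1}+w_{j+1})$ by Step 1. Gluing planar graphs along an edge preserves planarity. We have $w_j=c+j(x_k-c)$, so the last vertex has the value

$$y_k=c+\sum_a\lambda_a(Y^a_k-b),\qquad\lambda_a:=L\,\phi(q_a-c).\tag{8}$$

The terminals are $y_1,\dots,y_N$, and the cost is $\sum_at_a|\lambda_a|$.

*Step 5: property 1.* Choose $f\in V$ with $\phi(f)=1$. Set $c=b$ and $q_a=b+(1-\delta)f/L$, and set all other $q_{a'}$ equal to $b$. The terminal values are as required, and the cost is $(1-\delta)t_a$.

All core values are within $O(1/L)$ of $b$. Each $w_j$ lies on the segment from $b$ to $(1-\delta)Y_k^a+\delta b$, so its coordinates are at least $\delta/l$. The values in an adjacent gadget are within $O(1/L)$ of $w_j$. Hence the state is feasible for large $L$.

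*Step 6: property 2.* Write $\lambda_a=\lambda_a^+-\lambda_a^-$ and put $c':=c-(\sum_a\lambda_a)b-(\sum_a\lambda_a^-)e$. Then (8) becomes

$$y_k=c'+\sum_a\lambda_a^+Y_k^a+\sum_a\lambda_a^-(e-Y^a_k).\tag{9}$$

Given a label $i$, choose a guard $\sigma$ with $\sigma(a)=i$ exactly when $\lambda_a<0$. By (9), the $i$-th coordinate of $y_\sigma$ equals $c'_i$. Feasibility thus gives $c'\ge0$. Take $\alpha_a:=\lambda_a^+$ and $\beta_a:=(l-1)\lambda_a^-$. Summing the coordinates in (9) gives the normalization. □

### 3.2. From Networks to Weight Fields

**Proposition 5** *Consider a planar network with $N$ distinct terminals, disjoint closed cubes $Q_1,\dots,Q_N\subset\Omega$, and $\varepsilon>0$. There is a weight field $A$ with the following properties.*

1. *For every feasible state $y$, some $u\in\mathcal C$ equals $y_k$ on each $Q_k$ and has $\mathrm{TV}_A(u)\le\operatorname{cost}(y)+\varepsilon$.*
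2. *For every $u\in\mathcal C$ with $\mathrm{TV}_A(u)\le1/\varepsilon$, some feasible state $y$ has $\operatorname{cost}(y)\le\mathrm{TV}_A(u)+\varepsilon$, and each $y_k$ is within $\varepsilon$ of the mean of $u$ over $Q_k$.*

**Proof** See the Appendix. □

## 4. Optimality

### 4.1. An A Priori Bound for Every Metric

The following averaging argument resembles the isolating-cut bound for multiway cut [7].

**Proposition 6** *For every metric $d$ and every $s\ge0$,*

$$\operatorname{val}(J_d,s)\le\operatorname{opt}(s)\le\Big(2-\frac2l\Big)\operatorname{val}(J_d,s).$$

**Proof** Fix $u\in H$. For each label $i$, let $i'$ be a nearest other label. Let $g^i\in H$ equal $e^{i'}$ on $\{u=e^i\}$ and $e^i$ elsewhere. Then

$$\sum_iP_d(g^i)=\sum_{i<j}\big(d(i,i')+d(j,j')\big)\mathcal H^{n-1}(\Gamma_{ij})\le2P_d(u).$$

Where $u=e^j$, we have $\sum_ig^i=e-e^j+e^{j'}\le2(e-u)$. Averaging over $i$ and using $s\ge0$ gives

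$$\operatorname{opt}(s)\le\frac2l\big(\langle e-u,s\rangle+P_d(u)\big).$$

Both inequalities now follow from (5). □

**Corollary 1** *For every metric $d$, every $L^1$-compact set of nonnegative data terms and every $\varepsilon>0$, there is one weight field $A$ such that all $s$ in this set satisfy*

$$\operatorname{val}(\mathrm{TV}_A,s)-\varepsilon\le\operatorname{opt}(s)\le(2-2/l)\operatorname{val}(\mathrm{TV}_A,s)+\varepsilon.$$

**Proof** The functions $\operatorname{val}(\mathrm{TV}_{A_h},\cdot)$ are $1$-Lipschitz on $L^1$. Their convergence to $\operatorname{val}(J_d,\cdot)$ is therefore uniform on compact sets. □

For example, the set may consist of all costs in a bounded nonnegative range that are constant on the pixels of a fixed grid. The field then varies below the pixel scale.

### 4.2. A Matching Lower Bound

Let $i_1,\dots,i_k$ be distinct labels, indexed cyclically, and put $\Lambda:=\sum_rd(i_r,i_{r+1})$. For $\sigma^1,\dots,\sigma^k\in\mathbb R^l$ define

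$$T(\sigma):=\min_{g\in\{1,\dots,l\}^k}\ \sum_r\big(\sigma^r_{g_r}+d(g_r,g_{r+1})\big).$$

After a translation, $\Omega$ contains a ring $\{(\rho\cos\theta,\rho\sin\theta,x'):(\rho,x')\in Q\}$, where $Q\subset(0,\infty)\times\mathbb R^{n-2}$ is a small closed cube of $(n-1)$-volume $\omega$. For small $\eta>0$, let $Z_r$ be the part of the ring with $(r-1)\eta<\theta<r\eta$.

Set $s_\sigma:=\sigma^r/(\rho\eta)$ on $Z_r$, and $s_\sigma:=0$ outside these sectors. Set $u^\eta:=e^{i_r}$ on $Z_r$, and $u^\eta:=e^{i_k}$ outside them. Then

$$P_d(u^\eta)=\omega\Lambda+O(\eta),\qquad\operatorname{opt}(s_\sigma)\ge\omega\,T(\sigma).\tag{10}$$

The first formula counts $k$ cross-sections and a lateral boundary of area $O(\eta)$.

For the second, slice any $g\in H$ along the circles of fixed $(\rho,x')$. The integral over $Q$ of its $d$-variation on these circles is at most $P_d(g)$. On each circle, sample $g_r$ at a uniform point of $Z_r$. The variation is at least $\sum_rd(g_r,g_{r+1})$, and $\langle g,s_\sigma\rangle$ is the integral over $Q$ of $\mathbb E\sum_r\sigma^r_{g_r}$. Adding the two terms proves the claim.

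**Proposition 7** *Let $d$ be the Potts distance and $\varepsilon>0$. There are bounded data terms $s,s'\ge0$ with $\operatorname{opt}(s)>0$ such that every $J:\mathcal C\to[0,\infty]$ satisfying (P4) and $\operatorname{val}(J,s')\le\operatorname{opt}(s')$ has*

$$\operatorname{opt}(s)\ge(2-2/l-\varepsilon)\operatorname{val}(J,s).$$

*In particular, the least gap of a relaxation that is a limit of (3) is exactly $2-2/l$.*

**Proof** Take $k=l$ and $i_r=r$. Let $s$ correspond to $\sigma^r=2e^r$, and $s'$ to $\sigma^r=2(e-e^r)$. In the first case $T(\sigma)=2$, since a constant tuple pays $2$ in data cost and a nonconstant cyclic tuple changes at least twice. In the second case $u^\eta$ has no data cost. By (10),

$$\operatorname{opt}(s)\ge2\omega,\qquad\operatorname{opt}(s')\le l\omega+O(\eta).$$

Every $u\in\mathcal C$ satisfies $\langle Ru,s\rangle=\langle u,s'\rangle/(l-1)$. With (P4), this gives

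$$\operatorname{val}(J,s)\le\frac{\operatorname{val}(J,s')}{l-1}\le\frac{l\omega+O(\eta)}{l-1}.$$

Choose $\eta$ small. The last assertion follows from Props. 1, 2 and 6. □

The same two data terms work for every weight field, and for every nonlocal or higher-order seminorm that vanishes on constants.

### 4.3. Metrics Without a Gap

**Proposition 8** *Some relaxation that is a limit of (3) has gap $1$ if and only if $d$ is the path metric of a weighted tree with vertex set $\{1,\dots,l\}$.*

**Proof** By Prop. 2 it suffices to consider $J_d$.

Suppose $d$ comes from such a tree, and let $u\in H$. For each tree edge, define a labeling $g$ that assigns to $x$ the end of this edge farther from the label $u(x)$. Every label other than $u(x)$ is the farther end of exactly one edge, so these $l-1$ labelings sum to $e-u$. A labeling $g$ jumps across $\Gamma_{ij}$ exactly when its edge lies on the path from $i$ to $j$, so the values $P_d(g)$ sum to $P_d(u)$. Averaging and using (5) gives $\operatorname{val}(J_d,s)=\operatorname{opt}(s)$.

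For the converse, call a pair $\{i,j\}$ *irreducible* if $d(i,j)<d(i,p)+d(p,j)$ for all other labels $p$. Then $d$ is the path metric of the graph of irreducible pairs. If this graph is not a tree, it has a cycle $i_1,\dots,i_k$ with $k\ge3$. We claim that every random tuple $(g_1,\dots,g_k)$ in which $g_r$ has law $Re^{i_r}$ satisfies

$$\mathbb E\sum_rd(g_r,g_{r+1})>\frac\Lambda{l-1}.\tag{11}$$

The off-diagonal part of the law of $(g_r,g_{r+1})$ is a flow of value $1/(l-1)$ from $i_{r+1}$ to $i_r$. Decomposing it into paths and cycles shows that its cost is at least $d(i_r,i_{r+1})/(l-1)$. By irreducibility, equality holds only if the flow uses the direct arc alone.

If (11) failed, then almost surely $g_{r+1}=i_r$ when $g_r=i_{r+1}$, and $g_{r+1}=g_r$ otherwise. The event $g_1=i_2$ has positive probability. On it we would get $g_2=\dots=g_k=i_1$, and then $g_1=i_k\ne i_2$. This contradiction proves (11).

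By linear programming duality, the minimum of the left side of (11) equals $\max_\sigma\big[T(\sigma)-\sum_r(\sigma^r)^\top Re^{i_r}\big]$. Take a maximizer, and make it nonnegative by adding multiples of $e$. For small $\eta$, (5) and (10) give

$$\operatorname{val}(J_d,s_\sigma)\le\omega\Big(\sum_r(\sigma^r)^\top Re^{i_r}+\frac\Lambda{l-1}\Big)+O(\eta)<\omega T(\sigma)\le\operatorname{opt}(s_\sigma).\qquad\square$$

## 5. Conclusion and Future Work

With at least three labels and two dimensions, spatially varying Euclidean weights generate, in the limit, exactly the regularizers satisfying (P1), (P2) and (P4). The restriction to Euclidean metrics disappears, and the reflection inequality fixes the best worst-case gap at $2-2/l$.

The networks of Prop. 4 have size exponential in the number of labelings they encode. It remains open which gaps can be reached by fields whose description is polynomial in the numbers of pixels and labels. The exact gap of $J_d$ for a general metric is also open.

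## 6. Appendix

**Proof of Proposition 1.** *2 ⇒ 3.* Recovery sequences give $\limsup\operatorname{val}(\mathrm{TV}_{A_h},s)\le\operatorname{val}(J,s)$. The matching lower bound follows by applying the weak* sequential compactness of $\mathcal C$ to near-minimizers.

*3 ⇒ 1.* By the Fenchel–Moreau theorem,

$$J(u)=\sup_s\big[\operatorname{val}(J,s)-\langle u,s\rangle\big].\tag{12}$$

For constant $u$, the inequality $\operatorname{val}(\mathrm{TV}_{A_h},s)\le\langle u,s\rangle$ passes to the limit, and (12) gives (P2). Since $\mathrm{TV}_A(Ru)=\mathrm{TV}_A(u)/(l-1)$, we also have

$$(l-1)\operatorname{val}(\mathrm{TV}_{A_h},s)\le\langle e,s\rangle+\operatorname{val}(\mathrm{TV}_{A_h},-s).$$

In the limit this yields $\operatorname{val}(J,s)\le\langle Ru,s\rangle+J(u)/(l-1)$ for all $u$ and $s$. Now (12) gives (P4).

*1 ⇒ 2.* Choose $u^1,u^2,\dots$ such that the pairs $(u^a,J(u^a))$ form a dense subset of $\{(u,J(u)):J(u)<\infty\}\subset L^1\times\mathbb R$.

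For each $h\ge2$, choose finitely many disjoint closed cubes in $\Omega$, of diameter at most $1/h$, that leave measure at most $1/h$ uncovered. Let $\Pi_h$ replace a function by its mean on each cube and by zero elsewhere. Then $\Pi_h$ is symmetric for $\langle\cdot,\cdot\rangle$, and $\Pi_hw\to w$ for every $w\in L^1$.

Apply Prop. 4 to the cube means of $u^1,\dots,u^h$, with $t_a=J(u^a)$ and $\delta=1/h$. Apply Prop. 5 to the resulting network with $\varepsilon=1/h$, and call the field $A_h$.

The first parts of Props. 4 and 5 give a recovery sequence for each $u^a$. A diagonal argument gives one for every $u$ with $J(u)<\infty$. If $J(u)=\infty$, the constant sequence serves.

Now let $u_h\to u$ weakly*. We may pass to a subsequence along which $\mathrm{TV}_{A_h}(u_h)$ converges to its lower limit, and assume that this limit is finite. For large $h$, the second parts of Props. 5 and 4 give a convex combination

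$$\tilde u_h=\sum_{a\le h}(\alpha_au^a+\beta_aRu^a)+c'\qquad\text{with}\qquad\|\Pi_h(\tilde u_h-u_h)\|_\infty\le1/h.$$

By (P1), (P2) and (P4), $J(\tilde u_h)$ is at most the cost of the associated state, hence at most $\mathrm{TV}_{A_h}(u_h)+1/h$. For $s\in L^1$,

$$\langle\tilde u_h-u_h,s\rangle=\langle\Pi_h(\tilde u_h-u_h),s\rangle+\langle\tilde u_h-u_h,s-\Pi_hs\rangle\to0.$$

So $\tilde u_h\to u$ weakly in $L^1$. By (P1), $J$ is weakly lower semicontinuous, and $J(u)\le\lim\mathrm{TV}_{A_h}(u_h)$. □

**Proof of Proposition 3.** *Lower bound.* We use the following result of Naor [20, Thm. 6 and (10)]. Let a norm $\|\cdot\|_X$ lie between a Euclidean norm and $\kappa$ times that norm. Let $G$ be a regular graph on $l$ vertices with normalized spectral gap $\lambda>0$. Then any vectors $x_1,\dots,x_l$ satisfy

$$\operatorname*{mean}_{i,j}\|x_i-x_j\|_X^2\le C\Big(\frac{\log2\kappa}{\lambda}\Big)^2\operatorname*{mean}_{ij\text{ edge of }G}\|x_i-x_j\|_X^2,\tag{13}$$

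with an absolute constant $C$.

Let $\mathrm{TV}_{A_h}\to J$ with contrast at most $\kappa$, and assume (6). Fix a ball $S\Subset\Omega$. Let $\varphi$ be a mollification of $\chi_S$, and put $u^{ij}:=e^j+\varphi(e^i-e^j)$. If the mollification is fine enough, then

$$\tfrac12d(i,j)\operatorname{Per}(S)\le J(u^{ij})\le D\,d(i,j)\operatorname{Per}(S).\tag{14}$$

The left inequality follows from lower semicontinuity. The right one follows from Jensen's inequality over the level sets of $\varphi$ and the coarea formula.

For $z\in V$ define

$$\|z\|_X:=\inf\big\{\limsup_h\mathrm{TV}_{A_h}(w_h):\ w_h\in\mathrm{BV}(\Omega,V),\ w_h\to\varphi z\text{ in }L^1\big\}.$$

This is a norm, and it lies between $|z|_0\int\|\nabla\varphi\|$ and $\kappa$ times this quantity. We claim that $\|e^i-e^j\|_X=J(u^{ij})$. Recovery sequences give the inequality $\le$. For the converse we must restore the simplex constraint.

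Let $z=e^i-e^j$, and let $w_h\to\varphi z$ have bounded energies. Then $f_h:=\|w_h-\varphi z\|$ is bounded in BV. Choose positive $\tau_h\to0$ with $\|f_h\|_{L^1}\le\tau_h^2$. By the coarea formula, for large $h$ there is $t_h\in(\tau_h,\sqrt{\tau_h})$ such that $F_h:=\{f_h>t_h\}$ satisfies

$$t_h\operatorname{Per}(F_h)=O\big(1/\log(1/\tau_h)\big),\qquad|F_h|\le\tau_h.$$

Let $\tilde w_h$ equal $\varphi z$ on $F_h$ and $w_h$ elsewhere. Its jump on the reduced boundary of $F_h$ has size at most $t_h$. The formula for the derivative of a glued BV function [1, Thm. 3.84] gives $\mathrm{TV}_{A_h}(\tilde w_h)\le\mathrm{TV}_{A_h}(w_h)+o(1)$.

Moreover $\tilde w_h\to\varphi z$ uniformly. For fixed $\delta\in(0,1)$, the function $(1-\delta)(e^j+\tilde w_h)+\delta b$ therefore lies in $\mathcal C$ for large $h$. Hence

$$J\big((1-\delta)u^{ij}+\delta b\big)\le\limsup_h\mathrm{TV}_{A_h}(w_h).$$

Letting $\delta\to0$ proves the claim.

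For large $l$, take $d$ to be the path metric of a $4$-regular expander. Its mean distance is at least $c\log l$. Apply (13) to $x_i=e^i-b$ and use (14). This gives $D\ge c\log l/\log2\kappa$ with a new absolute constant $c$. Together with $D\ge1$, it proves the lower bound for all $l$.

*Upper bound: the norm.* This step follows the method of [2, 18]. Let $m\ge2$ be an integer and $T:=\lceil\log l/\log m\rceil$. Draw $t$ uniformly from $\{1,\dots,T\}$. Then draw $m$ independent sets $S_1,\dots,S_m$, each containing every label independently with probability $m^{-t}$. Put $f^a_i:=d(i,S_a)$, with $f^a:=0$ if $S_a$ is empty, and define

$$\|z\|_X^2:=\mathbb E\max_a(z^\top f^a)^2,\qquad|z|_0^2:=\mathbb E\,\frac1m\sum_a(z^\top f^a)^2 .$$

Both are norms, because each complement of a single label occurs with positive probability. They satisfy $|z|_0\le\|z\|_X\le\sqrt m\,|z|_0$. We show that

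$$\frac{d(i,j)}{18T}\le\|e^i-e^j\|_X\le d(i,j).\tag{15}$$

The right side is the triangle inequality. For the left side, let $r_t$ be the least radius at which the closed balls about $i$ and $j$ both contain at least $m^t$ labels. Replace $r_t$ by $d(i,j)/2$ if it is larger or does not exist. Then $r_0=0$ and $r_T=d(i,j)/2$.

Suppose $r_t>r_{t-1}$. The open ball of radius $r_t$ about one of the two labels contains fewer than $m^t$ labels. The closed ball of radius $r_{t-1}$ about the other contains at least $m^{t-1}$, and the two balls are disjoint. Given $t$, a set $S_a$ misses the first ball and meets the second with probability at least $\frac14\cdot\frac1{2m}$. So with probability at least $1-\exp(-1/8)>1/9$, some $a$ has $|f^a_i-f^a_j|\ge r_t-r_{t-1}$. Averaging over $t$ gives (15).

If $\kappa<2$, take $m=2$ and the constant field with norm $\sqrt2\,|\cdot|_0$. After rescaling, its distortion is $O(\log l)$, as required.

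*Upper bound: the field.* Let $\kappa\ge2$ and $m:=\lfloor\kappa^2/2\rfloor$. For a pair $p=\{i,j\}$, put $z^p:=e^i-e^j$. Decompose $z=\alpha z^p+z'$ orthogonally for $|\cdot|_0$, and choose a matrix $A^p$ with

$$\|A^pz\|^2=2\alpha^2\|z^p\|_X^2+2m|z'|_0^2.$$

Then $\|z\|_X\le\|A^pz\|\le\kappa|z|_0$ and $\|A^pz^p\|=\sqrt2\,\|z^p\|_X$.

Choose distinct $\theta_p\in[0,1)$. Let $G_p$ be the set of points of $\mathbb R^n$ with some coordinate in $\theta_p+\mathbb Z$. These grids meet in $\mathcal H^{n-1}$-null sets. Hence there are smooth $\mathbb Z^n$-periodic functions $\psi_p$ with $\sum_p\psi_p^2=1$, such that $\psi_p=1$ on all but a fraction $1/\kappa$ of each face of $G_p$.

Stack the blocks $\psi_p(hx)A^p$ to obtain $A_h(x)$. This sequence has contrast at most $\kappa$. By Γ-compactness on separable metric spaces [8, Thm. 8.5], a subsequence of $\mathrm{TV}_{A_h}$ Γ-converges on $(\mathcal C,L^1)$ to some $J$. Sequences of bounded energy are precompact in $L^1$, so this is convergence in the sense of Section 1.4.

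Choose a linear form $\phi\le\|\cdot\|_X$ with $\phi(z^p)=\|z^p\|_X$. Then $\mathrm{TV}_{A_h}(u)$ is at least the scalar total variation of $\phi(u-b)$. Therefore $J(e^j+\chi_Sz^p)\ge\|z^p\|_X\operatorname{Per}(S)$.

Conversely, let $\varphi\in C^\infty(\mathbb R^n,[0,1])$. On each cube of the grid $G_p/h$, replace $\varphi$ by its value at the center, obtaining $\varphi_h$. A jump by $z^p$ across a face has mean cost per unit area at most $\sqrt2\|z^p\|_X+|z^p|_0\le3\|z^p\|_X$. Thus

$$J(e^j+\varphi z^p)\le\liminf_h\mathrm{TV}_{A_h}(e^j+\varphi_hz^p)\le3\sqrt n\,\|z^p\|_X\int_\Omega\|\nabla\varphi\|.$$

Strict approximation and lower semicontinuity extend this bound to $\varphi=\chi_S$. Multiplying the fields by $18T$ and using (15) gives (6) with $D=54\sqrt n\,T$. □

**Proof of Proposition 5.** *Geometry.* Draw the network with polygonal arcs in a small two-dimensional disc in $\Omega$, and thicken its vertices to small $n$-dimensional cubes. Since $\Omega$ is connected and $n\ge2$, the piecewise linear disc theorem [9] gives a piecewise linear homeomorphism of $\Omega$ that carries the terminal cubes onto $Q_1,\dots,Q_N$. After applying it, the vertices are disjoint polyhedral balls, and the edges are polygonal arcs that are disjoint outside these balls.

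On each edge $\gamma=vw$ choose a straight piece, with coordinates $(t,x')\in\mathbb R\times\mathbb R^{n-1}$ in which $t$ increases towards $w$. For small $r$, the boxes $W_\gamma:=[-3r,3r]\times[-r,r]^{n-1}$ lie in $\Omega$, are disjoint, and meet the drawing only along their axes. Delete the part $|t|<r$ of each axis, and add the two end blocks $W_\gamma\cap\{|t|\ge r\}$. The drawing splits into disjoint compact connected sets $T_v$, one for each vertex.

Choose connected open polyhedral neighborhoods $U_v\supset T_v$ with disjoint closures in $\Omega$. Take them so small that $\overline U_v$ meets only the boxes of edges incident to $v$, and meets these strictly on the side of $\{t=0\}$ that belongs to $v$.

*The field.* Let $\rho_v\ge0$ be smooth and positive exactly on $U_v$. Let $\rho_\gamma:=\alpha(t)\beta(x')$. Here $\beta$ is a smooth probability density compactly supported in $(-r,r)^{n-1}$, and $\alpha\in C_c^\infty(-3r,3r)$ satisfies $0\le\alpha\le1$ and equals $1$ on $[-2r,2r]$. For $M,\tau>0$, form $A$ by stacking the blocks

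$$M\rho_vI\ \ (\text{vertices}),\qquad M\rho_\gamma B_\gamma\ \ (\text{rigid edges}),\qquad\rho_\gamma B_\gamma\ \ (\text{soft edges}),\qquad\tau I.$$

*Property 1.* Let $u$ equal $y_v$ on the union of $U_v$ with the adjacent half-boxes, and let $u=b$ elsewhere. All $\rho_v$ vanish on the jump set of $u$. Each $\rho_\gamma$ vanishes on it as well, except on the section $\{t=0\}$ of $W_\gamma$, where its integral is $1$. Thus $\mathrm{TV}_A(u)\le\operatorname{cost}(y)+C\tau$, with $C$ depending only on the geometry. Take $\tau:=\varepsilon/C$.

*Property 2.* Let $\mathrm{TV}_A(u)\le1/\varepsilon$. Below, $C$ is independent of $u$ and $M$. Let $\bar y_v\in\Delta$ be the mean of $u$ over the ball of vertex $v$. Let $m_\gamma^\pm$ be the mean of $u$ with respect to the density $\beta(x')/r$ on $\{r\le\pm t\le2r\}$. Integration in $t$ gives

$$\|B_\gamma(m_\gamma^+-m_\gamma^-)\|\le\int\rho_\gamma\|B_\gamma Du\|_F.\tag{16}$$

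Apply the Poincaré inequality on a connected Lipschitz neighborhood of $T_v$ that is compactly contained in $U_v$. For $\gamma=vw$ it gives

$$\|m_\gamma^--\bar y_v\|\le C\int\rho_v\|Du\|_F\le C/M,$$

and likewise $\|m^+_\gamma-\bar y_w\|\le C/M$.

By (16), $\bar y$ violates each rigid constraint by at most $C/M$. The $\rho_\gamma$ have disjoint supports, so the soft-edge cost of $\bar y$ is at most $\mathrm{TV}_A(u)+C/M$. The set of $\Delta$-valued assignments is compact. Hence the distance from $\bar y$ to the set of feasible states tends to zero as $M\to\infty$, uniformly in $u$. For large $M$, a nearest feasible state has the required properties. □

## References

[1] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford UP, 2000.

[2] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*, 52, 1985.

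[3] M. Camar-Eddine and P. Seppecher. Closure of the set of diffusion functionals with respect to the Mosco-convergence. *Math. Models Methods Appl. Sci.*, 12, 2002.

[4] M. Camar-Eddine and P. Seppecher. Determination of the closure of the set of elasticity functionals. *Arch. Ration. Mech. Anal.*, 170, 2003.

[5] A. Chambolle, D. Cremers, and T. Pock. A convex approach to minimal partitions. *SIAM J. Imaging Sci.*, 5, 2012.

[6] D. Cohen, M. Cooper, P. Creed, P. Jeavons, and S. Živný. An algebraic theory of complexity for discrete optimization. *SIAM J. Comput.*, 42, 2013.

[7] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM J. Comput.*, 23, 1994.

[8] G. Dal Maso. *An Introduction to Γ-Convergence*. Birkhäuser, 1993.

[9] C. Rourke and B. Sanderson. *Introduction to Piecewise-Linear Topology*. Springer, 1972.

[10] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69, 2004.

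[11] P. Jeavons, D. Cohen, and M. Gyssens. How to determine the expressive power of constraints. *Constraints*, 4, 1999.

[12] H. Karloff, S. Khot, A. Mehta, and Y. Rabani. On earthmover distance, metric labeling, and 0-extension. In *Symp. Theory Comput.*, 2006.

[13] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM*, 49, 2002.

[14] J. Lellmann, F. Becker, and C. Schnörr. Convex optimization for multi-class image labeling with a novel family of total variation based regularizers. In *Int. Conf. Comp. Vis.*, 2009.

[15] J. Lellmann, F. Lenzen, and C. Schnörr. Optimality bounds for a variational relaxation of the image partitioning problem. *J. Math. Imaging Vis.*, 47, 2013. arXiv:1112.0974.

[16] J. Lellmann and C. Schnörr. Continuous multiclass labeling approaches and algorithms. *SIAM J. Imaging Sci.*, 4, 2011. arXiv:1102.5448.

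[17] H. Lavenant. Lifting functionals defined on maps to measure-valued maps via optimal transport. arXiv:2309.02260.

[18] J. Matoušek. *Lectures on Discrete Geometry*, Chapter 15. Springer, 2002. The lower bound for Euclidean distortion is due to N. Linial, E. London, and Y. Rabinovich, *Combinatorica*, 15, 1995.

[19] W. F. McColl. Planar crossovers. *IEEE Trans. Comput.*, 30, 1981.

[20] A. Naor. A spectral gap precludes low-dimensional embeddings. In *Symp. Comput. Geom.*, 2017. arXiv:1611.08861.

[21] D. Průša and T. Werner. LP relaxation of the Potts labeling problem is as hard as any linear program. *Patt. Anal. Mach. Intell.*, 39, 2017.
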